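\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cZ}{{\cal Z}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{{\rm id}}
\newcommand{\Ps}{{\rm P_s}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\pro}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Channel capacities of list decoding for quantum messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A list of size $e^{n\ell}$ raises the capacity for classical messages from $C$ to $C+\ell$.
We determine what it does for quantum messages.
In our formulation, the message is a uniformly random pure state, the decoder outputs $e^{n\ell}$ quantum registers, and decoding succeeds when at least one register passes the test for that state.
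For every finite-dimensional memoryless channel, the capacity is $\max\{Q,\ell\}$, where $Q$ is the quantum capacity.
With $e^{n\eta}$ shared ebits, $\eta>0$, it is $\max\{\ell,(C_E+\min\{\ell,\eta\})/\kappa\}$.
Here $C_E$ is the entanglement-assisted classical capacity, $\kappa=1$ if the sender knows the state, and $\kappa=2$ if she only holds one copy.
In both settings we obtain the whole rate region for messages with a classical and a quantum part, together with the strong converse.
The converse rests on a monogamy inequality for the entries of a list.
This inequality also shows that port-based teleportation in dimension $d$ with a fixed fidelity needs entanglement of order $d^2\log d$, for any number of ports and any pure resource state.
\end{abstract}

\section{Introduction}
A list decoder, as proposed by Elias \cite{Elias} and Wozencraft \cite{Wo}, answers with $L$ candidates, and it is correct when the message is one of them.
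Suppose that a channel of capacity $C$ is used $n$ times and that $L=e^{n\ell}$.
Nishimura \cite{Nish} proved for classical channels that the error tends to one at rates above $C+\ell$.
Hayashi \cite{Hay} carried this bound over to classical-quantum channels and noted that it is attained for every $\ell$.
So a list multiplies the number of messages by $L$.
In his paper, as in \cite{KY,DGL}, the received signal is quantum, but the message and the list are classical.

The corresponding question for quantum information is whether a list raises the quantum capacity from $Q$ to $Q+\ell$.
The list codes of Leung and Smith \cite{LS} and of Bergamaschi, Golowich and Gunn \cite{BGG} serve a different purpose.
Their decoder produces a classical list of the Pauli errors that fit the syndrome of a stabilizer code.
We keep the original meaning of a list as a collection of candidates for the message.
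The message is a uniformly random pure state of dimension $d$, the decoder outputs $L$ quantum registers, and at least one of them has to pass the test for that state.
We know of no earlier capacity theorem for this task.

Our main result is that, for every finite-dimensional memoryless channel, the capacity is $\max\{Q,\ell\}$.
On the exponential scale, the classical law $e^{nC}\times L$ is replaced by $e^{nQ}+L$.
A list gives no gain in rate until it is long enough to succeed without the channel.
This is so even if the sender knows the state and can prepare as many copies as she likes.
More generally, we find the rate region for messages with a classical and a quantum part.
One edge of this region is the formula $C+\ell$.
But once the rate of the quantum part exceeds $\ell$, the list ceases to help the classical part as well.

This does not follow from the no-cloning theorem, since the receiver needs only one good copy, in a position that he need not know.
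Port-based teleportation \cite{IH} gives him such a copy using entanglement alone.
Indeed, our second result is that lists do help when exponentially many ebits are shared.
We find the exact rate region for any superlinear amount of entanglement.
When the quantum rate exceeds $\ell$, the list size that counts is the smaller of $L$ and the \emph{number} of ebits.

Both converses come from one inequality, which holds for an arbitrary list decoder on a system of dimension $D$.
Up to an additive term of order $L/d$, such a decoder is worth at most $2\log D$ ordinary decoders.
Its proof uses the chain rule argument of Brand\~ao and Harrow \cite{BH}.
Their de Finetti bound concerns locally measured registers and has an error of order $\sqrt{(\log D)/L}$ per register, while each entry of a list may succeed with probability only $1/L$.
We bound the entangled test by a locally measured one, and we keep the error linear in $(\log D)/L$.
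The other tools are a moment estimate of Haagerup--Thorbj{\o}rnsen and Buchholz \cite{HT,Buch}, the quantum reverse Shannon theorem \cite{BDHSW,BCR}, and the recent exponential strong converses for ordinary codes \cite{CT,BT}.

\section{Main results}
All Hilbert spaces have finite dimension, and logarithms are natural.
We write $|A|$ for the dimension of $A$ and $H$ for the von Neumann entropy.
For a unit vector $\ket\psi\in\bC^d$, the projection onto it is $\psi$ and its complex conjugate is $\ket{\bar\psi}$.
The unitarily invariant average over $\psi$ is $\bE$.
The reference system $R$ is a copy of $\bC^d$, and $\Phi$ is the projection onto $\ket\Phi=d^{-1/2}\sum_i\ket i\ket i\in R\otimes\bC^d$.

Fix a channel $\cN$ from $A$ to $B$.
Let $C$, $Q$ and $C_E$ be its classical, quantum and entanglement-assisted classical capacities.
Devetak and Shor \cite{DS} found the set $\cR_{\rm DS}$ of pairs $(r_c,r_q)$ of classical and quantum rates that ordinary codes achieve simultaneously.
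It is the closure of the set of nonnegative pairs such that
\begin{align}
nr_c\le I(X;B^n),\qquad nr_q\le\max\{0,-H(R|B^nX)\}\label{ds}
\end{align}
for some $n$, some $d$ and some state $\sum_xp(x)\pro x\otimes(\id\otimes\cN^{\otimes n})(\xi_x)$ with pure states $\xi_x$ on $RA^n$.
The largest $r_c$ in this set is $C$, and the largest $r_q$ is $Q$.

We now define an $L$-list code for $n$ uses of $\cN$.
A message is a pair $(m,\psi)$, where $m\in\{1,\ldots,M\}$ and $\psi$ is a pure state on $\bC^d$.
A \emph{visible} encoder is any measurable map $\varphi$ from messages to states on $A^n$.
The encoder is \emph{blind} if $\varphi(m,\cdot)$ is a quantum channel for each $m$.
A decoder is a channel $\Lambda$ from the receiver's system $\cH=B^n$ to $(\bC^M\otimes\bC^d)^{\otimes L}$.
We call the $L$ factors the entries of the list.
When each entry is tested for the message, the event that at least one passes is the projection
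\begin{align*}
T_{m,\psi}\defeq I-(I-\pro m\otimes\psi)^{\otimes L}.
\end{align*}
With the received state $\rho_{m,\psi}=\cN^{\otimes n}(\varphi(m,\psi))$, the success probability is
\begin{align*}
\Ps\defeq\frac1M\sum_{m=1}^M\bE\Tr T_{m,\psi}\Lambda(\rho_{m,\psi}).
\end{align*}
For $d=1$ this is the criterion of \cite{Hay}, and for $L=1$ it is the usual average fidelity.

Fix list sizes $L_n$ with $\frac1n\log L_n\to\ell<\infty$.
A sequence of $L_n$-list codes has rates $(r_c,r_q)$ if $\frac1n\log M_n\to r_c$ and $\frac1n\log d_n\to r_q$.
We usually drop the index $n$.
Let $\cR$ be the closure of the set of rates of sequences with $\Ps\to1$.
Let $\cR^\dagger$ be defined in the same way with the weaker condition $\varlimsup\Ps>0$.
Finally, put
\begin{align*}
\cT(c)\defeq\{(r_c,r_q)\in[0,\infty)^2\mid r_q\le\ell,\ r_c+r_q\le c+\ell\}.
\end{align*}

\begin{thm}\label{t1}
For every finite-dimensional channel, and for visible as well as blind encoders,
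\begin{align}
\cR=\cR^\dagger=\cR_{\rm DS}\cup\cT(C).\label{main1}
\end{align}
Outside this set, $\Ps$ tends to $0$ exponentially.
In particular, the capacity for purely quantum messages ($M=1$) is $\max\{Q,\ell\}$.
\end{thm}

Next, let the two parties share a state of their choice on $A_0B_0$ with $\log|B_0|\le S_n$.
A visible encoder is then a channel from $A_0$ to $A^n$ for each $(m,\psi)$.
A blind encoder is a channel from $\bC^d\otimes A_0$ to $A^n$ for each $m$.
The received state $\rho_{m,\psi}$ is now a state on $\cH=B^nB_0$.
We denote the resulting regions by $\cR_E$ and $\cR_E^\dagger$.

\begin{thm}\label{t2}
Assume that $S_n/n\to\infty$ and $\frac1n\log S_n\to\eta\in[0,\infty]$.
Put $\kappa=1$ for visible encoders and $\kappa=2$ for blind encoders.
For every finite-dimensional channel,
\begin{align}
\cR_E=\cR_E^\dagger=
\{(r_c,r_q)\in[0,\infty)^2\mid r_c+\kappa r_q\le C_E+\min\{\ell,\eta\}\}\cup\cT(C_E).\label{main2}
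\end{align}
\end{thm}

The direct parts combine known constructions, and we give them here.
An ordinary code becomes a list code when we append arbitrary entries, so $\cR\supset\cR_{\rm DS}$.
To obtain $\cT(C)$, let $d\le L$ and take an ordinary classical code with $M'$ codewords.
As in \cite{Hay}, let $g\le L/d$ values of $m$ share each codeword, so that $M=gM'$.
For each value belonging to the decoded codeword, the decoder writes $d$ entries carrying this value.
It prepares their quantum parts in the totally antisymmetric state of $(\bC^d)^{\otimes d}$.
This state is annihilated by $(I-\psi)^{\otimes d}$ for every $\psi$, because $I-\psi$ has rank $d-1$.
So the list passes whenever the codeword is decoded correctly, and $\cR\supset\cT(C)$.
Classical rates below $C_E$ are achievable, with vanishing maximal error, using $O(n)$ ebits \cite{BSST}.
Hence also $\cR_E\supset\cT(C_E)$.

Put $\lambda=\min\{\ell,\eta\}$.
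The points of the first set in (\ref{main2}) with $r_q\le\lambda$ belong to $\cT(C_E)$.
By taking the closure, it is therefore enough to treat $r_q>\lambda$ and $r_c+\kappa r_q<C_E+\lambda$.
The parties share $J=\min\{L,\lfloor S_n/(2\log d)\rfloor\}$ maximally entangled states of dimension $d$.
Then $\frac1n\log J\to\lambda$.
We call the receiver's halves ports.
The sender makes a measurement with outcome $(j,k)$, where $j\le J$ and $k\le K$, and transmits $(m,k)$.
The receiver applies a unitary $U_k^\dagger$ to every port, labels every port with $m$, and outputs the ports as entries.
We will choose $K\le e^{n(\kappa r_q-\lambda)+o(n)}$, so the remaining entanglement suffices to transmit $(m,k)$ reliably.
It remains to design the measurement so that port $j$ passes the test.

For a visible encoder, we run remote state preparation \cite{RSP} on many ports; see \cite{MS} for the version without corrections.
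By \cite{HLSW}, for large $n$ there are $K_0=O(n^2d\log d)$ unitaries with
$K_0^{-1}\sum_kU_k\psi U_k^\dagger\le(1+1/n)I/d$ for all $\psi$.
Put $K=\min\{K_0,\lceil nK_0/J\rceil\}$ and $c_0=1/((1+1/n)K_0)$.
On each of her halves, the sender measures the POVM with elements $c_0d\,(U_k\psi U_k^\dagger)^T$, $k\le K$, and one more element for failure.
Outcome $k$ has probability $c_0$ and leaves the port in the state $U_k\psi U_k^\dagger$.
She takes any port $j$ that has not failed.
All ports fail with probability $(1-c_0K)^J\le\max\{1/n,e^{-n/2}\}$.

For a blind encoder, we use port-based teleportation with corrections \cite{IH,SHO}, analysed along the lines of \cite{BK,ADJ}.
Take $K=\min\{d^2,\lceil nd^2/J\rceil\}$ distinct Weyl operators $U_k$, and let the input be maximally entangled with $R$.
Let $\omega_{j,k}$ be the state in which $R$ and port $j$ are in $(I\otimes U_k)\Phi(I\otimes U_k)^\dagger$ and the other ports are maximally mixed.
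Then $\Tr\omega_{j,k}\omega_{j',k'}$ equals $d^{-J-1}$ for $j\ne j'$, and $\delta_{kk'}d^{1-J}$ for $j=j'$.
For the uniform mixture $\bar\omega$ of these states, H\"older's inequality gives
\begin{align}
\frac{(\Tr\sqrt{\bar\omega})^2}{d^{J+1}}\ge\frac1{d^{J+1}\Tr\bar\omega^2}
=\Bigl(1-\frac1J+\frac{d^2}{JK}\Bigr)^{-1}\defeq f_0 .\label{coll}
\end{align}
The left side is the squared fidelity between $\bar\omega$ and the actual state of $R$ and the ports, which is maximally mixed and is purified by the sender.
By Uhlmann's theorem, an isometry on her side produces a vector whose squared overlap with $(JK)^{-1/2}\sum_{j,k}\ket{j,k}\ket{\omega_{j,k}}$ is at least $f_0$, where $\ket{\omega_{j,k}}$ purifies $\omega_{j,k}$.
She measures $(j,k)$.
The channel from the input to the corrected port $j$ has entanglement fidelity, and hence average fidelity, at least $f_0\ge n/(n+1)$.
This completes the direct parts.

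To state the inequality behind the converse parts, consider any $L$-list decoder $\Lambda$ on any system $\cH$.
Let $\Lambda_{j,m}$ be the completely positive map that applies $\Lambda$, discards all entries but the $j$th, and takes the block $\bra m\cdot\ket m$.
Using its adjoint, define positive operators on $R\otimes\cH$ by
\begin{align*}
Y_{j,m}\defeq(\id\otimes\Lambda_{j,m}^\dagger)(\Phi),\qquad Y_m\defeq\sum_{j=1}^LY_{j,m}.
\end{align*}
Since $\sum_m\Lambda_{j,m}$ preserves the trace,
\begin{align}
\sum_m\Tr_RY_m=\frac LdI.\label{count}
\end{align}
For $d=1$, this is the counting identity on which the converse in \cite{Hay} is based.
By the Choi correspondence, the ordinary decoders ($L=1$) are described in this way by exactly the elements of
\begin{align*}
\cZ\defeq\Bigl\{(Z_m)_{m=1}^M\Bigm|Z_m\ge0,\ \sum_m\Tr_RZ_m=I/d\Bigr\}.
\end{align*}
Thus (\ref{count}) says that $(Y_m)$ is $L$ times an ordinary decoder.
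The next theorem replaces the factor $L$ by the logarithm of the dimension.

\begin{thm}\label{t3}
Let $\Lambda$ be an $L$-list decoder on a system $\cH$ of dimension $D$, and let $s,t>0$.
For every state $\sigma$ on $\cH$ and all operators $\nu_{j,m}$ with $0\le\nu_{j,m}\le I_R\otimes\sigma$,
\begin{align}
\frac{sd}{1+t}\sum_{j,m}\Tr\nu_{j,m}Y_{j,m}
\le H(\sigma)+\frac{2(e^s-1)}t\sum_{j,m}\Tr\nu_{j,m}.\label{mono}
\end{align}
Moreover, there is an ordinary decoder $(Z_m)\in\cZ$ such that, for all $m$,
\begin{align}
Y_m\le2(\log D)Z_m+\frac{7L}dI.\label{red}
\end{align}
\end{thm}

Inequality (\ref{mono}) also applies to port-based teleportation itself.
In that task, the sender measures her input together with her share of a resource state and announces $j$, and the receiver keeps port $j$ without any correction.
It is known that order $d^2$ ports are needed \cite{CLMSSW}.
This does not bound the entanglement, since the ports may be correlated.
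The bounds for programmable processors \cite{KPP} force the logarithm of the Schmidt rank to be at least of order $d$.

\begin{thm}\label{t4}
Suppose that port-based teleportation in dimension $d$ has entanglement fidelity $f>0$, with any number of ports and a pure resource state.
Let $\sigma$ be the reduced state of the ports.
Then, for every $t>0$,
\begin{align}
H(\sigma)\ge\frac{fd^2}{1+t}\log\frac{tfd}{2e(1+t)}.\label{pbt}
\end{align}
For fixed $f\in(0,1)$ and $d\to\infty$, the least entanglement entropy that achieves fidelity $f$ lies between $(f-o(1))d^2\log d$ and $(\frac f{1-f}+o(1))d^2\log d$.
\end{thm}

To deduce this, take $M=1$ and $\Lambda=\id$.
Let $\rho_j$ be the unnormalized state of $R$ and the ports on outcome $j$.
Then $\sum_j\rho_j=I/d\otimes\sigma$ and $f=\sum_j\Tr\rho_jY_{j,1}$.
Inequality (\ref{mono}) with $\nu_{j,1}=d\rho_j$ gives $sfd^2/(1+t)\le H(\sigma)+2e^sd/t$.
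Choosing $e^s=tfd/(2(1+t))$ gives (\ref{pbt}); if this $s$ is not positive, (\ref{pbt}) is trivial.
The asymptotic lower bound follows with $t=1/\log d$.
The upper bound is the standard protocol, that is, (\ref{coll}) with $K=1$ and $J=\lceil fd^2/(1-f)\rceil$.

\begin{rem}
The obvious way to turn a list decoder into an ordinary one is to keep a random entry, which costs a factor $L$ in fidelity.
When $\ell=0$, the exponential strong converses of \cite{CT,BT} absorb this factor.
When $\ell>0$, this argument excludes no rate below $Q+\ell$, because a maximally entangled state of dimension $e^{nQ}$ already has fidelity $e^{nQ}/d$ with $\Phi$.
In (\ref{red}) the factor is only $2n\log|B|$ for an unassisted code.
\end{rem}

\section{Proof of Strong Converse Part}
For an operator $X$ on $R\otimes\cH$, we define the operator $X[\psi]\defeq d\bra{\bar\psi}X\ket{\bar\psi}$ on $\cH$.
The first two moments of $\psi$ give
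\begin{align}
\bE X[\psi]=\Tr_RX,\qquad
\bE\Tr X[\psi]X'[\psi]=\frac d{d+1}\bigl(\Tr XX'+\Tr(\Tr_RX)(\Tr_RX')\bigr).\label{two}
\end{align}
We have $Y_{j,m}[\psi]=\Lambda_{j,m}^\dagger(\psi)$.
The tests on different entries commute, so the union bound gives
\begin{align}
\Ps\le\frac1M\sum_m\bE\Tr\rho_{m,\psi}Y_m[\psi].\label{union}
\end{align}

Besides Theorem \ref{t3}, we use two facts whose proofs are postponed.
The first handles visible encoders.
Suppose that $0\le X\le vI$ and $\Tr_RX\le vI$.
Suppose also that the states $\rho_\psi$ satisfy $\rho_\psi\le K\sigma$ for a fixed state $\sigma$.
Then
\begin{align}
\bE\Tr\rho_\psi X[\psi]\le2v\log(2K).\label{vis}
\end{align}
The second concerns ordinary codes.
The best probability of decoding $m$ and generating $\Phi$ at the same time is
\begin{align*}
F_n(M,d)\defeq\max_{(Z_m)\in\cZ}\frac1M\sum_m\|(\id\otimes\cN^{\otimes n})^\dagger(Z_m)\| .
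\end{align*}
If $(M_n,d_n)$ has rates outside $\cR_{\rm DS}$, then
\begin{align}
\varliminf\frac{-1}n\log F_n(M_n,d_n)>0.\label{sc}
\end{align}

\emph{Converse part of Theorem \ref{t1}.}
It suffices to treat visible encoders.
Take rates outside the set in (\ref{main1}).
Then $r_q>\ell$ or $r_c+r_q>C+\ell$.

Assume first that $r_q>\ell$.
Choose $(Z_m)$ as in (\ref{red}), and put
$X_m=(\id\otimes\cN^{\otimes n})^\dagger(Y_m)$ and $f_m=\|(\id\otimes\cN^{\otimes n})^\dagger(Z_m)\|$.
By (\ref{red}) and (\ref{count}), both $\|X_m\|$ and $\|\Tr_RX_m\|$ are at most $2nf_m\log|B|+7L/d$.
Every state on $A^n$ is at most $|A|^n$ times the maximally mixed state.
So (\ref{union}) and (\ref{vis}), applied on $A^n$, give
\begin{align}
\Ps\le2\log(2|A|^n)\Bigl(2n(\log|B|)F_n(M,d)+\frac{7L}d\Bigr).
\end{align}
This tends to $0$ exponentially by (\ref{sc}).

Assume next that $r_c+r_q>C+\ell$.
Averaging over orthonormal bases $\{\psi_i\}$ of $\bC^d$, we find one for which the $N=Md$ messages $(m,\psi_i)$ have mean success probability at least $\Ps$.
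Measuring every entry in the basis $\{\ket m\ket{\psi_i}\}$ gives a classical list code for these messages with the same success probability.
Draw $N'=\lceil N/L\rceil$ of the messages independently and uniformly, and use them as an ordinary code.
The decoder picks uniformly among the draws that appear in the list.
Given the transmitted draw and the list, the mean number of other draws in the list is at most $(N'-1)L/N\le1$.
By convexity of $x\mapsto1/(1+x)$, we get $\Ps/2\le F_n(N',1)$.
The rate of $N'$ exceeds $C$, so (\ref{sc}) applies again.
\hfill$\square$

\emph{Converse part of Theorem \ref{t2}.}
Fix a small $\delta>0$ and put $K=\lceil e^{n(C_E+\delta)}\rceil$.
The quantum reverse Shannon theorem \cite{BDHSW,BCR} states that $\cN^{\otimes n}$ is within $o(1)$, in diamond norm, of a channel $\tilde\cN$ of the following form.
The sender measures the input together with her part of a shared state $\chi_{A'B'}$ and obtains one of $K$ outcomes $k$.
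The receiver then applies a channel ${\cal D}_k$ to $B'$.
Every POVM element is at most $I$, so every state $\rho$ on any $R'A^n$ satisfies
\begin{align}
(\id\otimes\tilde\cN)(\rho)\le K\rho_{R'}\otimes\sigma',\qquad
\sigma'\defeq\frac1K\sum_k{\cal D}_k(\chi_{B'}).\label{dom}
\end{align}
We replace $\cN^{\otimes n}$ by $\tilde\cN$.
This changes $\Ps$ by $o(1)$ and does not change the system $\cH=B^nB_0$.
Let $\sigma_0$ be the state of $B_0$, which does not depend on the message, and put $\sigma=\sigma'\otimes\sigma_0$.
Then $\rho_{m,\psi}\le K\sigma$.
Hence (\ref{union}), (\ref{two}) and (\ref{count}) give $\Ps\le KL/(Md)$.
This settles the case $r_c+r_q>C_E+\ell$.

In the remaining case, $r_q>\ell$ and $r_c+\kappa r_q>C_E+\min\{\ell,\eta\}$.
Put $a=\min\{L,2\log D\}$ and $b=7L/d$.
Since $\log D\le n\log|B|+S_n$, we have $\varlimsup\frac1n\log a\le\min\{\ell,\eta\}$.
There is $(Z_m)\in\cZ$ with
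\begin{align*}
Y_m\le\Omega_m\defeq aZ_m+bI ,
\end{align*}
namely $Z_m=Y_m/L$ if $a=L$, and the decoder of (\ref{red}) otherwise.

For a blind encoder, let $\rho_m$ be the state of $R\cH$ when the input is half of $\Phi$.
Then $\rho_{m,\psi}=\rho_m[\psi]$, and (\ref{dom}) with $R'=RB_0$ gives $\rho_m\le(K/d)I\otimes\sigma$.
By (\ref{union}), (\ref{two}) and (\ref{count}),
\begin{align}
\Ps\le\frac1M\sum_m\Tr\rho_m\Omega_m+\frac Ld\le\frac{aK}{Md^2}+\frac{8L}d.\label{bl}
\end{align}

For a visible encoder, write $Y_m^{1/2}=G_m'+G_m''$ with
$G'_m=aY_m^{1/2}\Omega_m^{-1}Z_m$ and $G''_m=bY_m^{1/2}\Omega_m^{-1}$.
Put $Y'_m=(G'_m)^\dagger G'_m$ and $Y''_m=(G''_m)^\dagger G''_m$.
From $Y_m\le\Omega_m$ we get
\begin{align*}
Y_m'\le a^2Z_m\Omega_m^{-1}Z_m\le aZ_m,\qquad Y_m''\le b^2\Omega_m^{-1}\le bI.
\end{align*}
The parallelogram identity gives $Y_m\le2Y_m'+2Y_m''$ and $Y_m''\le2Y_m+2Y_m'$.
The latter implies $\Tr_RY''_m\le2(L+a)I/d\le bI$.
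In (\ref{union}), we bound the contribution of $Y_m'$ using $\rho_{m,\psi}\le K\sigma$, and that of $Y_m''$ using (\ref{vis}) with $v=b$.
This yields
\begin{align}
\Ps\le\frac{2aK}{Md}+\frac{28L}d\log(2K).\label{vi}
\end{align}
For small $\delta$, the right side of (\ref{bl}) tends to $0$ when $\kappa=2$, and that of (\ref{vi}) tends to $0$ when $\kappa=1$.
\hfill$\square$

\subsection{Proof of (\ref{mono}): Monogamy of the Entries}
By Carath\'eodory's theorem, there is a probability distribution $w$ on finitely many pure states with $\sum_\psi w(\psi)\psi\otimes\psi=\bE\,\psi\otimes\psi$.
In this subsection $\bE$ denotes the average over $w$.
The identities (\ref{two}) remain valid.
All inverses are taken on supports.

We first bound an arbitrary test on $R\otimes\cH$ by one in which $R$ is measured beforehand.
For $0\le X\le I$, put $\Theta_\psi\defeq X[\psi](tI+X[\psi])^{-1}$.
Then $0\le\Theta_\psi\le I$ and $\Theta_\psi\le X[\psi]/t$.
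We claim that every $\omega\ge0$ on $R\otimes\cH$ satisfies
\begin{align}
\Tr X\omega\le(1+t)\,\bE\Tr\Theta_\psi\,\omega[\psi].\label{loc}
\end{align}
By linearity, we may assume $\omega=\pro v$.
Let $u$ be a unit vector and $y=X^{1/2}u$, so that $\pro y\le X$ and $\|y\|\le1$.
Define vectors in $\cH$ by $y_\psi=\sqrt d\,\langle\bar\psi|y\rangle$ and $v_\psi=\sqrt d\,\langle\bar\psi|v\rangle$.
Then $\langle y|v\rangle=\bE\langle y_\psi|v_\psi\rangle$.
Since $\pro{y_\psi}\le X[\psi]$, the vector $y_\psi$ lies in the support of $X[\psi]$, and $\bra{y_\psi}X[\psi]^{-1}\ket{y_\psi}\le1$.
On this support, $\Theta_\psi^{-1}=I+tX[\psi]^{-1}$.
Therefore $\bE\bra{y_\psi}\Theta_\psi^{-1}\ket{y_\psi}\le\|y\|^2+t\le1+t$, and the Schwarz inequality gives
\begin{align*}
|\langle y|v\rangle|^2\le(1+t)\,\bE\bra{v_\psi}\Theta_\psi\ket{v_\psi}.
\end{align*}
The maximum of the left side over $u$ is $\bra vX\ket v$, which proves (\ref{loc}).

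Now measure each entry with the POVM $P_{(m,\psi)}=\pro m\otimes d\,w(\psi)\psi$, and let $z=(z_1,\ldots,z_L)$ be the outcomes.
Define probabilities $p(z)$ and states $\tau_z$ on $\cH$ by
\begin{align*}
p(z)\tau_z\defeq\sigma^{1/2}\Lambda^\dagger(P_{z_1}\otimes\cdots\otimes P_{z_L})\sigma^{1/2}.
\end{align*}
This ensemble has average $\sigma$.
Since $z$ is classical, the chain rule gives
\begin{align}
\sum_{j=1}^LI(z_j;\cH|z_1,\ldots,z_{j-1})=I(z;\cH)\le H(\sigma).\label{chain}
\end{align}

Put $X_{j,m}=\sigma^{-1/2}\nu_{j,m}\sigma^{-1/2}$, so that $0\le X_{j,m}\le I$.
Let $\Theta_{j,(m,\psi)}$ be the operator $\Theta_\psi$ built from $X_{j,m}$.
Consider the test that reads $z_j$ and then applies $\Theta_{j,z_j}$ to $\cH$.
The sum of $p(z)\tau_z$ over all $z$ with $z_j=(m,\psi)$ is $d\,w(\psi)\sigma^{1/2}Y_{j,m}[\psi]\sigma^{1/2}$.
By (\ref{loc}) with $\omega=\sigma^{1/2}Y_{j,m}\sigma^{1/2}$, the test accepts with probability
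\begin{align}
\alpha_j=d\sum_m\bE\Tr\Theta_{j,(m,\psi)}\sigma^{1/2}Y_{j,m}[\psi]\sigma^{1/2}
\ge\frac d{1+t}\sum_m\Tr\nu_{j,m}Y_{j,m}.\label{al}
\end{align}

Fix $h=(z_1,\ldots,z_{j-1})$ of positive probability.
Let $\tau_h$ be the conditional state of $\cH$, and $\alpha_j(h)$ the conditional probability of acceptance.
Let $\beta_j(h)$ be the probability of acceptance when, given $h$, the state of $z_j$ and $\cH$ is replaced by the product of its marginals.
Given $h$, the outcome $z_j$ comes from measuring the conditional state of entry $j$.
Hence $p(m,\psi|h)=d\,w(\psi)\Tr\mu_m\psi$, where the diagonal blocks $\mu_m\ge0$ of that state have trace at most $1$.
Put $x_m=\Tr_{\cH}(I\otimes\tau_h)X_{j,m}$, a positive operator on $R$.
Using $\Theta_\psi\le X[\psi]/t$, and then (\ref{two}) for operators on $R$ alone, we obtain
\begin{align*}
\beta_j(h)\le\frac1t\sum_m\bE\,\mu_m^T[\psi]\,x_m[\psi]
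\le\frac1t\sum_m(\Tr\mu_m^Tx_m+\Tr\mu_m\Tr x_m)
\le\frac2t\sum_m\Tr(I\otimes\tau_h)X_{j,m}.
\end{align*}
The states $\tau_h$ average to $\sigma$.
So the average $\beta_j$ of $\beta_j(h)$ satisfies
\begin{align}
\beta_j\le\frac2t\sum_m\Tr\nu_{j,m}.\label{be}
\end{align}

By monotonicity, the mutual information of $z_j$ and $\cH$ given $h$ is at least the binary relative entropy of $\alpha_j(h)$ with respect to $\beta_j(h)$.
By the variational formula for relative entropy, the latter is at least
\begin{align*}
s\alpha_j(h)-\log\bigl(1+(e^s-1)\beta_j(h)\bigr)\ge s\alpha_j(h)-(e^s-1)\beta_j(h).
\end{align*}
Averaging over $h$ and using (\ref{chain}), we get $s\sum_j\alpha_j\le H(\sigma)+(e^s-1)\sum_j\beta_j$.
Together with (\ref{al}) and (\ref{be}), this proves (\ref{mono}).
\hfill$\square$

\subsection{Proof of (\ref{red}): Reduction to an Ordinary Decoder}\label{sred}
Let $\rho_m\ge0$ be operators on $R\otimes\cH$ with $\sum_m\Tr\rho_m=1$.
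Put $f=\max_{\cZ}\sum_m\Tr\rho_mZ_m$.
This semidefinite program has the strictly feasible point $Z_m=I/(Md^2)$.
Hence $f>0$, and duality gives, as in \cite{KRS},
\begin{align*}
f=\min\{d^{-1}\Tr\hat\sigma\mid\rho_m\le I\otimes\hat\sigma\text{ for all }m\}.
\end{align*}
So there is a state $\sigma$ with $\rho_m\le df\,I\otimes\sigma$ for all $m$.
Apply (\ref{mono}) with $s=t=1$ and $\nu_{j,m}=\rho_m/(df)$, and multiply by $2f$.
Since $H(\sigma)\le\log D$ and $4(e-1)<7$, we obtain
\begin{align*}
\sum_m\Tr\rho_mY_m\le2f\log D+\frac{7L}d.
\end{align*}
In other words,
\begin{align*}
\min_{(\rho_m)}\max_{(Z_m)\in\cZ}\sum_m\Tr\rho_m\Bigl(2(\log D)Z_m+\frac{7L}dI-Y_m\Bigr)\ge0.
\end{align*}
Both sets are compact and convex, and the function is affine in each argument.
By the minimax theorem, one $(Z_m)$ makes the sum nonnegative for all $(\rho_m)$.
This is (\ref{red}).
\hfill$\square$

\subsection{Proof of (\ref{vis}): Visible Encoders}
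We use the moment argument of \cite{HT,Buch}.
Put $G_i=X^{1/2}(\ket i\otimes I)$ for $i=1,\ldots,d$.
Then $\bra iX\ket{i'}=G_i^\dagger G_{i'}$, $\sum_iG_i^\dagger G_i=\Tr_RX$ and $\sum_iG_iG_i^\dagger=X$.
The operator $\bE\,\psi^{\otimes k}$ is the normalized projection onto the symmetric subspace.
Hence, with $\pi$ running over the permutations of $\{1,\ldots,k\}$,
\begin{align*}
\bE X[\psi]^k=\frac{d^k}{d(d+1)\cdots(d+k-1)}\sum_\pi\sum_{i_1,\ldots,i_k}
G_{i_1}^\dagger G_{i_{\pi(1)}}\cdots G_{i_k}^\dagger G_{i_{\pi(k)}}.
\end{align*}
Fix $\pi$ and read the product from right to left.
Each index occurs twice.
Replace the factor $G_i^\sharp\in\{G_i,G_i^\dagger\}$ at its first occurrence by $\sum_i\ket i\otimes G_i^\sharp$, which stores the index in a new register.
Replace the factor at its second occurrence by $\sum_i\bra i\otimes G_i^\sharp$, which removes that register.
This writes the inner sum as a product of $2k$ operators.
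Each has squared norm $\|\Tr_RX\|$ or $\|X\|$, which is at most $v$.
Thus $\|\bE X[\psi]^k\|\le k!\,v^k$, and so $\bE e^{X[\psi]/(2v)}\le2I$.
By Jensen's inequality,
\begin{align*}
\exp\Bigl(\frac1{2v}\bE\Tr\rho_\psi X[\psi]\Bigr)\le\bE\Tr\rho_\psi e^{X[\psi]/(2v)}
\le K\Tr\sigma\,\bE e^{X[\psi]/(2v)}\le2K,
\end{align*}
which is (\ref{vis}).
\hfill$\square$

\subsection{Proof of (\ref{sc}): Ordinary Codes}
For $M=1$ and for $d=1$, (\ref{sc}) is proved in \cite{CT,BT}.
We need the two kinds of message together, so we repeat the argument of Beigi and Tomamichel \cite{BT}, who build on \cite{KBKBW}, in that form.
The method of this subsection is theirs.
It uses the following fact (\cite{BCWZ}; see \cite[Fact 2]{BT}).
There is $c>0$ such that, for $3\le k\le n$, some real polynomial $g$ of degree at most $k$ satisfies $g(0)=1$ and $|g(i)|\le e^{-ck^2/n}$ for $i=1,\ldots,n$.

Suppose that $F=F_n(M,d)$ is $e^{-o(n)}$ along a subsequence.
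We show that the rates lie in $\cR_{\rm DS}$.
Let $V:A\to BE$ be a Stinespring isometry of $\cN$, and let $\Pi=(VV^\dagger)^{\otimes n}$.
Let $U:B^n\to\bC^M\otimes\bC^d\otimes G$ be a Stinespring isometry of an optimal decoder.
Then $Z_m=U^\dagger P_mU$ with $P_m=\pro m\otimes\Phi\otimes I_G$.
The numbers $f_m=\|\Pi Z_m\Pi\|\le1$ have mean $F$.
So $\cM=\{m\mid f_m\ge F/2\}$ has at least $MF/2$ elements.

For $m\in\cM$, take a unit vector $\xi_m\in RB^nE^n$ with $\Pi Z_m\Pi\xi_m=f_m\xi_m$.
It lies in the range of $\Pi$, so it arises from a pure input on $RA^n$.
Put $\theta_m=f_m^{-1}P_mU\xi_m$.
Then $\Pi U^\dagger\theta_m=\xi_m$ and $\|\theta_m\|^2=1/f_m\le2/F$.
Moreover, $\theta_m$ is the tensor product of $\ket m\ket\Phi$ with a vector in $GE^n$.
With two new registers $X$ and $X'$, define
\begin{align*}
\xi=|\cM|^{-1/2}\sum_{m\in\cM}\ket m_X\ket m_{X'}\xi_m,\qquad
\theta=|\cM|^{-1/2}\sum_{m\in\cM}\ket m_X\ket m_{X'}\theta_m .
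\end{align*}

The operator $\Delta=\sum_{i=1}^n(I-VV^\dagger)_{B_iE_i}$ has spectrum in $\{0,\ldots,n\}$, and $\Pi$ projects onto its kernel.
Hence we can choose $k=o(n)$ such that $\|g(\Delta)-\Pi\|\le\sqrt{F/2}/n$.
Then $\tilde\xi=g(\Delta)U^\dagger\theta$ satisfies $\|\tilde\xi-\xi\|\le1/n$.
The operator $g(\Delta)$ has norm $1$ and is a sum of terms acting on at most $k$ pairs $B_iE_i$.
Expanding it in tensor products of Weyl operators gives
\begin{align*}
g(\Delta)=\sum_{l=1}^\Gamma c_l\,O_l\otimes O_l',\qquad\sum_l|c_l|^2\le1,\qquad
\Gamma\le\binom nk(|B||E|)^{2k}=e^{o(n)},
\end{align*}
with unitaries $O_l$ on $B^n$ and $O_l'$ on $E^n$.
By the Schwarz inequality, $\pro{\tilde\xi}\le\sum_l\pro{\theta^{(l)}}$, where $\theta^{(l)}=(O_lU^\dagger\otimes O_l')\theta$.

Now trace out the receiver.
The marginal of $\theta$ on $XX'RE^n$ has the form $\sum_m\pro{mm}\otimes I/d\otimes\zeta_m$, with trace at most $2/F$.
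The contraction $O_lU^\dagger$ can only decrease this marginal, and $O'_l$ preserves its form.
For $n\ge2$ we have $\|\tilde\xi\|\ge1/2$.
So the normalized vector $\hat\xi=\tilde\xi/\|\tilde\xi\|$ has a marginal
\begin{align*}
\hat\xi_{XX'RE^n}\le e^\gamma\sum_m\pro{mm}\otimes\frac Id\otimes\zeta_m',\qquad
\gamma=\log\frac{8\Gamma}F=o(n),
\end{align*}
with $\zeta'_m\ge0$ and $\sum_m\Tr\zeta_m'=1$.
By operator monotonicity of the logarithm, $H(X|X'RE^n)\ge-\gamma$ and $H(R|X'E^n)\ge\log d-\gamma$ for $\hat\xi$.
Since $\hat\xi$ is pure, these inequalities read
\begin{align*}
H(X|B^n)\le\gamma,\qquad-H(R|B^nX)\ge\log d-\gamma .
\end{align*}
The distance from $\hat\xi$ to $\xi$ is $O(1/n)$, and all dimensions are $e^{O(n)}$.
By the Fannes inequality, the same bounds hold for $\xi$ up to $O(1)$.
The marginal of $\xi$ on $XRB^n$ is a state admitted in (\ref{ds}), and $H(X)\ge\log(MF/2)$.
It thus has $I(X;B^n)\ge\log M-o(n)$ and $-H(R|B^nX)\ge\log d-o(n)$.
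Hence $(r_c,r_q)\in\cR_{\rm DS}$.
\hfill$\square$

\section{Concluding remark}
For classical messages, the counting identity (\ref{count}) is all that the converse needs to know about a list.
For quantum messages there is a second constraint, (\ref{mono}).
The entries must share the entropy of the receiver's system, and so, as long as $L\ll d$, only about $\log D$ of them are useful.

The set $\cT(C)$ appears in Theorem \ref{t1} because the test is applied to every entry.
One may instead require that a helper, who holds the sender's systems and the environment, names the correct entry.
For $M=1$ and a blind unassisted encoder, his measurement splits the state $\rho$ of $R\cH$ as $\sum_j\rho_j$.
The argument of Section \ref{sred} with $\nu_{j,1}=\rho_j/(df)$ bounds the entanglement fidelity of the named entry by $2n(\log|B|)F_n(1,d)+7/d$.
This bound does not contain $L$.
Under that criterion the capacity is therefore $Q$, however fast $L_n$ grows.

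Formula (\ref{main2}) is single-letter, because $C_E$ is.
Formula (\ref{main1}) needs regularization to the extent that the Devetak--Shor region does.
We have not determined the region for an amount of entanglement proportional to $n$, although Theorem \ref{t3} applies there too.
Our results concern lists of quantum registers, and they place no restriction on the lists of errors studied in \cite{LS,BGG}.

\end{document}
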